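\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\urd}{\mathrm{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Proof of the Variance-Informed Probabilistic Bound\\
for Independent Rounding Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhola and Duraisamy stated a probabilistic bound for a product of factors
$(1+\delta_i)^{\pm1}$ in terms of the mean and variance of $\log(1+\delta_i)$.
The rounding errors $\delta_i$ are independent, identically distributed, and
bounded in magnitude by $\urd<1$, and they may be biased.
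We give a short, self-contained proof with the original hypotheses and constants.
It consists of one convexity check, a clipping of the logarithms that absorbs the
bias, and Markov's inequality at an explicit exponent.
No other concentration inequality and no series expansion is used.
The clipping also closes a gap: the original proof relies on an uncentered form of
Bernstein's inequality, which we show by example to be false.
\end{abstract}

\noindent\textbf{Key words.} floating-point arithmetic, probabilistic rounding
error analysis, biased rounding errors, Bernstein's inequality

\smallskip
\noindent\textbf{MSC codes.} 65G50, 60E15

\section{Introduction}\label{sec:intro}
In low-precision arithmetic, a computation of modest length can exhaust the
classical error guarantees. For $n$ operations with unit roundoff $\urd$, the
worst-case constant is $\gamma_n=n\urd/(1-n\urd)$, and it is available only while
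$n\urd<1$~\cite{Higham}. Probabilistic analysis replaces it by a constant that is
often much smaller and is valid with a prescribed confidence.

Higham and Mary~\cite{HM} obtained a constant of order $\sqrt n\,\urd$ for
independent errors of mean zero, by taking logarithms and applying Hoeffding's
inequality. Ipsen and Zhou~\cite{IZ} and Connolly et al.~\cite{CHM} relaxed
independence by martingale methods, and El Arar et al.~\cite{ElArar} brought
variance estimates into the analysis of stochastic rounding. Bhola and
Duraisamy~\cite[Theorem~3.3]{BD} allowed a nonzero mean. Their constant
$\hat\gamma_n$, for independent and identically distributed errors, depends on the
mean and variance of $\log(1+\delta_i)$. Their proof quotes Bernstein's
inequality~\cite{Bernstein,BLB}, which carries the whole probabilistic content of
the result. The shortest proof of that inequality known to us is the power series
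argument as written by Norets and Stenborg Petterson~\cite[Lemma~B.1]{NSP}.

In this work, we prove the theorem of Bhola and Duraisamy directly.
\emph{Beyond elementary calculus, the proof needs only independence and Markov's
inequality.} The contributions are the following.
\begin{enumerate}
\item \textbf{A short proof at full strength.}
We obtain $\hat\gamma_n$ exactly as stated in~\cite{BD}, for independent and
identically distributed errors with $|\delta_i|\le\urd<1$ and any fixed exponents
$\pm1$. A single second derivative replaces the case distinction and the series
estimates in the usual proof of Bernstein's inequality.

\item \textbf{A correct treatment of the bias.}
Centering a bounded random variable can enlarge its bound. The argument
in~\cite{BD} does not account for this, and we show that the inequality it quotes
is false in the form used. Clipping the centered variables from above avoids the
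problem at no cost in the constants.
\end{enumerate}

The tools themselves are classical. The passage to logarithms is that
of~\cite{HM}, and the use of Markov's inequality for an exponential moment goes
back to Bernstein~\cite{Bernstein}. Truncation from above is a standard device,
used for example by Fuk and Nagaev~\cite{FN}. The bound in Lemma~\ref{lem:exp} is
known, and we prove it by clearing the denominator and differentiating twice, as
in a familiar proof of Pinsker's inequality~\cite[Chapter~2]{Tsybakov}. What we add
is the observation that the bias term in $\hat\gamma_n$ pays for the truncation,
together with the arrangement of these tools into one short calculation.

In \S\ref{sec:background} we recall the error model. The complete proof is in
\S\ref{sec:method}, which depends on no other section. In \S\ref{sec:comparison}
we compare it with earlier arguments and give the counterexample, and
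\S\ref{sec:conclusion} concludes.

\smallskip
\noindent\emph{Notation:} We write $\Prob$, $\E$, and $\Var$ for probability,
expectation, and variance. Logarithms are natural. A statement holds with
confidence $\zeta$ if its probability is at least $\zeta$.

\section{Background}\label{sec:background}
Barring overflow and underflow, a floating-point operation multiplies the exact
result by $(1+\delta)^\rho$, where $|\delta|\le\urd$ and $\rho=\pm1$. Backward
error analysis therefore reduces to bounding $\theta_n$ in
\[
\prod_{i=1}^n(1+\delta_i)^{\rho_i}=1+\theta_n .
\]
The deterministic estimate is $|\theta_n|\le\gamma_n$ for
$n\urd<1$~\cite[Lemma~3.1]{Higham}.

\subsection{Probabilistic Bounds for Sums}
When the $\delta_i$ are modeled as independent random variables and the $\rho_i$
are fixed, $\log(1+\theta_n)$ is a sum of independent terms. The usual tool for
bringing in their variance is Bernstein's inequality~\cite{BLB}. If
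$Y_1,\dots,Y_n$ are independent, have \emph{mean zero}, and satisfy $Y_i\le b$ with
$b>0$, and if $v=\sum_i\Var[Y_i]<\infty$, then
\begin{equation}\label{eq:bernstein}
\Prob\Big(\sum_{i=1}^nY_i\ge s\Big)\le\exp\Big(\frac{-s^2}{2(v+bs/3)}\Big),
\qquad s>0.
\end{equation}
We record \eqref{eq:bernstein} only for the comparison in \S\ref{sec:comparison}.

\section{Methodology}\label{sec:method}
We first bound the exponential function and then prove the theorem.

\subsection{An Elementary Bound for the Exponential}
\begin{lemma}[Exponential bound]\label{lem:exp}
For every real $x$, \ $(3-x)(e^x-1-x)\le\frac32x^2$.
\end{lemma}
\begin{proof}
The right side minus the left side is $g(x)=3+2x+\frac12x^2-(3-x)e^x$. We have
$g(0)=g'(0)=0$, and $g''(x)=1-(1-x)e^x\ge0$ because $1-x\le e^{-x}$. Hence
$g\ge0$.
\end{proof}

\subsection{The Variance-informed Bound}
The following is Theorem~3.3 of~\cite{BD}, with $\log\frac{2}{1-\zeta}$
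abbreviated to $L$.

\begin{theorem}[Variance-informed bound]\label{thm:main}
Let $\delta_1,\dots,\delta_n$ be independent and identically distributed with
$|\delta_i|\le\urd<1$, and fix $\rho_i=\pm1$. Suppose that $X_i=\log(1+\delta_i)$
has mean $\hat\mu$ and variance $\hat\sigma^2$, and that $|X_i|\le c$. For
$\zeta\in[0,1)$, put
\[
L=\log\frac{2}{1-\zeta},\qquad
t=\frac13\bigg(cL+\sqrt{\Big(\frac{\urd L}{1-\urd}\Big)^2+18nL\hat\sigma^2}\,\bigg).
\]
Then, with confidence $\zeta$,
\[
\prod_{i=1}^n(1+\delta_i)^{\rho_i}=1+\theta_n,\qquad
|\theta_n|\le\hat\gamma_n(\urd;\zeta):=e^{t+n|\hat\mu|}-1 .
\]
\end{theorem}

\begin{proof}
Let $S=\sum_i\rho_iX_i$, so that $|\theta_n|=|e^S-1|\le e^{|S|}-1$. Reversing all
the signs $\rho_i$ turns $S$ into $-S$, and $2e^{-L}=1-\zeta$. It therefore
suffices to show that $\Prob(S>t+n|\hat\mu|)\le e^{-L}$. This is clear if
$\hat\sigma=0$, so assume $\hat\sigma>0$.

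Put $b=\min\{c,\urd/(1-\urd)\}$ and $\lambda=2L/t$. Then $|X_i|\le b$, because
$\delta_i/(1+\delta_i)\le X_i\le\delta_i$. Also
$3t-bL\ge\sqrt{b^2L^2+18nL\hat\sigma^2}$. Squaring this and dividing by $3t^2$
gives
\begin{equation}\label{eq:lambda}
3-\lambda b\ \ge\ \frac{6nL\hat\sigma^2}{t^2}
\ =\ \frac{3n\lambda^2\hat\sigma^2}{2L}\ >\ 0 .
\end{equation}

Now clip the centered terms from above:
\[
W_i=\min\{\rho_i(X_i-\hat\mu),\,b\}.
\]
Both entries of the minimum are at least $\rho_iX_i-|\hat\mu|$, so
$S\le\sum_iW_i+n|\hat\mu|$. Clipping at $b\ge0$ increases neither a number nor its
absolute value, so $\E[W_i]\le0$ and $\E[W_i^2]\le\hat\sigma^2$. Since $W_i\le b$,
Lemma~\ref{lem:exp} at $x=\lambda W_i$ and \eqref{eq:lambda} give
\begin{equation}\label{eq:onestep}
\E[e^{\lambda W_i}]
\le1+\lambda\E[W_i]+\frac{3\lambda^2\,\E[W_i^2]}{2(3-\lambda b)}
\le1+\frac Ln .
\end{equation}
By Markov's inequality and the independence of the $W_i$,
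\[
\Prob(S>t+n|\hat\mu|)\le\Prob\Big(\sum_iW_i>t\Big)
\le e^{-\lambda t}\Big(1+\frac Ln\Big)^n\le e^{-2L}e^{L}=e^{-L}.\qedhere
\]
\end{proof}

\begin{remark}[Unequal distributions]
Suppose that the $\delta_i$ are independent with $|\delta_i|\le\urd<1$ and
$|X_i|\le c$, but that $X_i$ has its own mean $\mu_i$ and variance $\sigma_i^2$.
The theorem then holds with $v=\sum_i\sigma_i^2$ in place of $n\hat\sigma^2$ and
$\sum_i|\mu_i|$ in place of $n|\hat\mu|$. Indeed, if $X_i$ is centered at $\mu_i$
in the definition of $W_i$, the right side of \eqref{eq:onestep} becomes
$1+L\sigma_i^2/v$, and the product of these numbers is still at most $e^L$.
\end{remark}

\begin{remark}[Choice of $c$]
When the support of $\delta_i$ is all of $[-\urd,\urd]$, the smallest admissible
constant is $c=-\log(1-\urd)$. This applies to the uniform and Beta models
of~\cite{BD}. The slightly smaller value $\log(1+\urd)$ listed there does not
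satisfy the hypothesis $|X_i|\le c$.
\end{remark}

\section{Comparison with earlier proofs}\label{sec:comparison}
Written out in full, the earlier route consists of a proof of \eqref{eq:bernstein}
followed by the deduction in~\cite{BD}. We compare the two parts in turn.

\subsection{The concentration estimate}
The proof of \eqref{eq:bernstein} in~\cite{BLB}, the reference used in~\cite{BD},
first establishes Bennett's inequality~\cite{Bennett} by optimizing an exponent.
It then needs the further estimate $(1+y)\log(1+y)-y\ge y^2/(2+2y/3)$ for $y\ge0$.
The shorter proof in~\cite[Lemma~B.1]{NSP} bounds $e^x$ in two cases. For $x\le0$
it uses $e^x\le1+x+x^2/2$. For $x>0$ it expands $e^x$, applies
$k!\ge2\cdot3^{k-2}$, and sums a geometric series. Lemma~\ref{lem:exp} replaces
these four steps by the sign of one second derivative.

Either proof yields a tail bound at every threshold, which~\cite{BD} then inverts
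by solving a quadratic and selecting a root. In \S\ref{sec:method} only the given
threshold $t$ occurs. The choice $\lambda=2L/t$ reduces that algebra to the single
squaring in \eqref{eq:lambda}.

\subsection{The bias}
Lemma~3.2 of~\cite{BD} asserts that independent random variables with $|Z_i|\le c$
and total variance $v$ satisfy
\begin{equation}\label{eq:uncentered}
\Prob\Big(\Big|\sum_{i=1}^n(Z_i-\E[Z_i])\Big|\ge s\Big)
\le2\exp\Big(\frac{-s^2}{2(v+cs/3)}\Big),\qquad s>0,
\end{equation}
and it is applied to $Z_i=\rho_iX_i$. Here $c$ bounds the variables before
centering, whereas $b$ in \eqref{eq:bernstein} bounds them afterward. The
difference matters even under the hypotheses of Theorem~\ref{thm:main}.

\begin{proposition}[Failure of the uncentered inequality]\label{prop:counter}
Let $0<\urd<1$ and $c=\log(1+\urd)$. For all sufficiently large $n$, there are
independent and identically distributed $\delta_1,\dots,\delta_n$ with
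$|\delta_i|\le\urd$ such that $Z_i=\log(1+\delta_i)$ satisfies $|Z_i|\le c$ and
\eqref{eq:uncentered} fails at $s=36c$.
\end{proposition}
\begin{proof}
Let $\delta_i=\urd$ with probability $3/n$ and $\delta_i=-\urd/(1+\urd)$
otherwise, so that $Z_i=\pm c$. If $N$ counts the indices with $Z_i=c$, then
$\sum_i(Z_i-\E[Z_i])=2c(N-3)$ and $v\le12c^2$. At $s=36c$, the right side of
\eqref{eq:uncentered} is at most $2e^{-27}<4\cdot10^{-12}$. The left side is at
least $\Prob(N=21)$, which tends to $e^{-3}3^{21}/21!>10^{-11}$ as $n\to\infty$.
\end{proof}

Substituting the correct inequality \eqref{eq:bernstein} into the argument
of~\cite{BD} requires the bound $b+|\hat\mu|$ for the centered terms. The
resulting threshold can exceed $t$, so this substitution alone does not prove
Theorem~\ref{thm:main}. The proof in \S\ref{sec:method} never bounds the deviation
of $S$ from its mean. Clipping removes at most $|\hat\mu|$ from the $i$th term,
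and only when $\rho_i\hat\mu<0$. In that case the mean of the term points away
from the upper tail, so its share of the allowance $n|\hat\mu|$ is free to cover
the loss.

\section{Concluding remarks}\label{sec:conclusion}
We have proved the variance-informed bound of Bhola and Duraisamy with its
original hypotheses and constants. After clipping, each rounding error contributes
a factor of at most $1+L/n$ to one exponential moment, and Markov's inequality
finishes the proof. The linear algebra applications in~\cite{BD} use the theorem
only through its statement, so the change of proof requires no change to them.
Independence of the rounding errors remains a modeling assumption, and our
argument does not address how well it describes a given computation.

\end{document}
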